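\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}

\title{A Short Proof of Asymptotic Normality for Weighted\\
Stochastic Gradient Descent in Contextual Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online confidence intervals in a contextual bandit can be built on the central
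limit theorem of Chang, Chen, Lai, Li, Liu and Zhang for averaged weighted
stochastic gradient descent. Their proof checks the hypotheses of the
Polyak--Juditsky theorem, which carries most of the difficulty. We give a
direct proof of about two pages. One second-moment inequality yields both
consistency and a rate. One summation by parts then shows that the estimation
error is an i.i.d.\ average up to a negligible remainder. The proof uses no
matrix products, no auxiliary linear recursion and no martingale central limit
theorem. We also show that the lower bound on action probabilities, which those
authors state in words, cannot simply be omitted. If it is omitted, our proof
still covers every case in which the conclusion is true.
\end{abstract}

\section{Introduction}\label{sec:intro}

In a bandit problem \citep{robbins1952}, an agent learns about an action only
by taking it. In the contextual version, the agent sees a covariate $X_t$,
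chooses an action $A_t$ with the help of its current estimate $\theta_{t-1}$,
and receives a reward $Y_t$. The observations $\zeta_t=(X_t,A_t,Y_t)$ are
therefore dependent, and a confidence statement about the true parameter
$\theta^*$ has to allow for this.

A convenient online estimator is the average
$\bar\theta_n=n^{-1}\sum_{t=0}^{n-1}\theta_t$ of the weighted stochastic
gradient descent (SGD) iterates
\begin{align}\label{eq:sgd}
\theta_t=\theta_{t-1}-\eta_t g_t,\qquad
g_t=w(\theta_{t-1};X_t,A_t)\,\nabla\ell(\theta_{t-1};\zeta_t).
\end{align}
\citet{chen2021} proved its asymptotic normality for inverse probability
weights. The main theorem of \citet[Theorem~3.1]{chang2022} allows general
weights, general policies and nonsmooth losses. It is obtained by reduction to
Theorem~2 of \citet{polyak1992}. Written out in full, that route proves almost
sure convergence, compares \eqref{eq:sgd} with a linear recursion, estimates the
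matrices $\eta_i\sum_{j=i}^{n-1}\prod_{k=i+1}^{j}(I-\eta_kH)$, where $H$ is the
Hessian at $\theta^*$, and applies a martingale central limit theorem.

This paper proves the theorem from scratch. Apart from elementary facts about
expectations and limits, we use only the convergence of nonnegative
supermartingales and the central limit theorem for i.i.d.\ vectors. The savings
are as follows.
\begin{itemize}
\item Consistency is not proved in advance. We localize once, from time zero,
on a large set, instead of waiting for the iterates to settle in a small one. A
scalar induction gives the mean-square rate there, and consistency follows from
the rate.
\item The average is compared directly with a sum of i.i.d.\ vectors, through
an exact identity with three remainders. No linear recursion is solved, and
there is no conditional covariance or Lindeberg condition to verify.
\item The effect of adaptive sampling on the gradient noise is handled by one
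triangle inequality, whose three terms match the three limits assumed by
\citet{chang2022}.
\end{itemize}

Section~\ref{sec:setup} describes the model. Section~\ref{sec:normal} states
the theorem, and Section~\ref{sec:explore} settles a point about the reading of
its hypotheses. Notation is collected in Appendix~\ref{app:notation}. The whole
proof of the theorem is in Appendix~\ref{app:main}, and
Appendix~\ref{app:explore} contains the proof for Section~\ref{sec:explore}.

\subsection{Related works}

\paragraph{Central limit theorems for averaged SGD}
Averaging goes back to \citet{ruppert1988} and \citet{polyak1992}; see
\citet[Section~12.3]{chewi2026} for a recent exposition. Comparison with a
linear recursion remains in use for finer results \citep{dereich2023,li2026}.
The alternative of summing by parts appears in \citet{pelletier2000},
\citet{bach2011}, \citet{cardot2013} and \citet{fort2015}, and recently in
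\citet[Appendix~D]{suvorikova2026}. We take that device from this literature.
The supermartingale in our proof is the one of \citet{gladyshev1965}, and the
scalar recursion is of the kind studied by \citet{chung1954}. None of these
tools is new. Our contribution is an arrangement in which they suffice.

The closest arguments we know are those of \citet{cardot2013} and
\citet{fort2015}. The former concerns the geometric median, where the gradients
are bounded. It first proves consistency by the theorem of
\citet{robbins1971}, then a mean-square rate, up to a logarithm, on an
increasing sequence of events, and then normality. We also work on such a
sequence of events. The latter works conditionally on convergence, with a twice
continuously differentiable mean field, and relies on a martingale central
limit theorem. Neither result applies as stated under the assumptions below.

\paragraph{Inference with decision-dependent data}
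\citet{cutler2024} treat sampling distributions that depend on the iterate.
They assume strong monotonicity and a Lindeberg condition, and invoke a variant
of the Polyak--Juditsky theorem. From \citet{chang2022} we keep two ideas. One
is to expand the gradient with the policy held fixed. The other is to couple
the action with the one that $\theta^*$ would have produced. For their Bahadur
representation, which needs fourth moments, they realize all actions from an
i.i.d.\ sequence of points in a simplex and obtain a matrix-weighted sum of
independent gradients as the leading term; compare \citet{shao2022} for
nonadaptive data. Our uniform variables play the role of their simplex points.

\section{Problem Setup}\label{sec:setup}

We use the model of \citet{chang2022}. The action set $\A$ is finite, and we
fix an order on it. The covariates and potential rewards
$(X_t,(Y_t(a))_{a\in\A})$, $t\ge1$, are i.i.d.\ copies of
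$(X,(Y(a))_{a\in\A})$. Given $X_t$ and the past, the action $A_t$ is drawn from
a distribution $\pi(X_t,\theta_{t-1})$ on $\A$, independently of the potential
rewards, and $Y_t=Y_t(A_t)$. The iterates follow \eqref{eq:sgd} from a fixed
$\theta_0\in\R^d$, with
\[
\eta_t=\eta_0t^{-\alpha},\qquad \eta_0>0,\quad \alpha\in(1/2,1).
\]

For $a\in\A$, let $\pi_a(\theta)$ be the mass of $\pi(X,\theta)$ at $a$, and
abbreviate
\[
w_a(\theta)=w(\theta;X,a),\qquad \ell_a(\theta)=\ell(\theta;X,a,Y(a)).
\]
Typical weights are proportional to $1/\pi_a$, to $1/\sqrt{\pi_a}$, or to $1$.
The target $\theta^*$ minimizes the conditional risk of every action:
\begin{align}\label{eq:target}
D_a(\theta):=\E[\ell_a(\theta)-\ell_a(\theta^*)\mid X]\ge0
\qquad(a\in\A,\ \theta\in\R^d).
\end{align}
Well-specified linear, quantile and logistic regression have this property.

When the policy and the weight are evaluated at $\theta'$, the population
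objective is
\[
\cL_{\theta'}(\theta)=\sum_{a\in\A}
\E\big[\pi_a(\theta')\,w_a(\theta')\,\ell_a(\theta)\big].
\]
Derivatives always act on $\theta$ and never on $\theta'$. As in
\citet{chang2022}, $\nabla\ell$ need only exist almost surely, and the weighted
gradient is unbiased: $\nabla\cL_{\theta'}(\theta)$ is given by the same sum
with $\nabla\ell_a$ in place of $\ell_a$. The mean update direction is thus
\[
h(\theta)=\nabla\cL_{\theta'}(\theta)\big|_{\theta'=\theta}.
\]
By \eqref{eq:target}, $\theta^*$ minimizes every $\cL_{\theta'}$, so that
$\nabla\cL_{\theta'}(\theta^*)=0$ for all $\theta'$.

\section{Asymptotic Properties of the Averaged Iterates}

We realize all actions by inverse transform sampling. Let $U$ be uniform on
$(0,1)$ and independent of the covariate and potential rewards, put
$Z=(X,(Y(a))_{a\in\A},U)$, and define
\begin{align}\label{eq:G}
A(\theta)=\min\Big\{a:\sum_{b\le a}\pi_b(\theta)\ge U\Big\},\qquad
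G(\theta,Z)=w_{A(\theta)}(\theta)\,\nabla\ell_{A(\theta)}(\theta).
\end{align}
With i.i.d.\ copies $Z_t$ of $Z$, we may take $g_t=G(\theta_{t-1},Z_t)$ in
\eqref{eq:sgd} without changing the law of the iterates. The vectors
$g_t^*=G(\theta^*,Z_t)$ are i.i.d., with mean $h(\theta^*)=0$ and covariance
\[
S=\sum_{a\in\A}\E\big[\pi_a(\theta^*)\,w_a(\theta^*)^2\,
\nabla\ell_a(\theta^*)\nabla\ell_a(\theta^*)^\top\big].
\]
This is the Gram matrix $S$ of \citet{chang2022}.

\subsection{Asymptotic normality}\label{sec:normal}

The following are Assumptions 1--5 of \citet{chang2022}, in our notation.

\begin{assumption}\label{a:weight}
\emph{(a)} The weights satisfy $\underline w\le w_a(\theta)\le\overline w$ for
positive constants $\underline w,\overline w$.
\emph{(b)} The action probabilities satisfy $\pi_a(\theta)\ge\underline\pi$ for
a constant $\underline\pi>0$.
\end{assumption}

\begin{assumption}\label{a:convex}
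Each $\cL_{\theta'}$ is convex and continuously differentiable, and is twice
continuously differentiable at $\theta^*$. The quantity
$\langle h(\theta),\theta-\theta^*\rangle$ is positive for $\theta\ne\theta^*$.
For some $\delta,\mu>0$, it is at least $\mu\|\theta-\theta^*\|^2$ whenever
$\|\theta-\theta^*\|\le\delta$.
\end{assumption}

\begin{assumption}\label{a:hessian}
Each $\cL_{\theta'}$ is twice differentiable, and
$H=\nabla^2\cL_{\theta^*}(\theta^*)$ is positive definite. There is a finite
$K$ such that, for all large $t$ and all $\|\theta-\theta^*\|\le\delta$,
\[
\|\nabla^2\cL_{\theta_{t-1}}(\theta)-H\|
\le K\|\theta-\theta^*\|+K\|\theta_{t-1}-\theta^*\|.
\]
\end{assumption}

\begin{assumption}\label{a:moment}
For a function $\phi$ with $\E\phi(X)<\infty$, and for all $a$ and $\theta$,
\[
\E\big[\|\nabla\ell_a(\theta)\|^2\mid X\big]
\le\phi(X)\,(1+\|\theta-\theta^*\|^2).
\]
\end{assumption}

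\begin{assumption}\label{a:cont}
Let $\Delta(X,\theta)=d_{\rm TV}(\pi(X,\theta),\pi(X,\theta^*))$. For every
$a$, the three quantities
\[
\E[\Delta(X,\theta)\phi(X)],\qquad
\E\big[\|\nabla\ell_a(\theta)-\nabla\ell_a(\theta^*)\|^2\mid X\big],\qquad
\E\big[|w_a(\theta)-w_a(\theta^*)|^2\phi(X)\big]
\]
tend to zero as $\theta\to\theta^*$.
\end{assumption}

\citet{chang2022} display part (a) of Assumption~\ref{a:weight}, and say in the
paragraph after their assumptions that it requires part (b).
Section~\ref{sec:explore} treats the reading in which (b) is not imposed. In
Assumption~\ref{a:hessian}, we allow both $K$ and the time from which the bound
holds to be random and almost surely finite. The matrix $S$ is finite by
Assumptions~\ref{a:weight}(a) and~\ref{a:moment}, and it may be singular.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{a:weight}--\ref{a:cont}, both $\theta_n$ and
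$\bar\theta_n$ converge to $\theta^*$ almost surely, and
\begin{align}\label{eq:main}
\sqrt n\,(\bar\theta_n-\theta^*)
=-H^{-1}\frac1{\sqrt n}\sum_{t=1}^n g_t^*+o_p(1)
\ \overset{d}{\longrightarrow}\ \N(0,H^{-1}SH^{-1}).
\end{align}
\end{theorem}

This is Theorem~3.1 of \citet{chang2022}, together with an i.i.d.\ expansion
that needs no further hypothesis. The proof, in Appendix~\ref{app:main}, treats
$\bar\theta_n$ like the solution of an estimating equation. Since
$g_t=(\theta_{t-1}-\theta_t)/\eta_t$, the sum $\sum_{t\le n}g_t$ nearly
telescopes and is $o_p(\sqrt n)$. Replacing $g_t$ by
$g_t^*+H(\theta_{t-1}-\theta^*)$ in this sum gives \eqref{eq:main}.

\subsection{The role of exploration}\label{sec:explore}

For inverse probability weights, Assumption~\ref{a:weight}(b) follows from
Assumption~\ref{a:weight}(a). For constant weights it does not, and omitting it
would make the theorem false.

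\begin{example}[An arm that is never played]\label{ex}
Take two actions with $\N(0,1)$ rewards and no covariate. Let
$\theta=(\theta^{(0)},\theta^{(1)})$,
$\ell_a(\theta)=\frac12(Y(a)-\theta^{(a)})^2$ and $w\equiv1$, so that
$\theta^*=0$. The policy plays action $0$ if $\theta^{(0)}\ne0$ and
$|\theta^{(1)}|>1$, and tosses a fair coin otherwise. Then
\[
\cL_{\theta'}(\theta)=\tfrac12+\tfrac12\sum_a\pi_a(\theta')(\theta^{(a)})^2,
\]
and $\langle h(\theta),\theta\rangle$ equals $(\theta^{(0)})^2>0$ in the first
case and $\|\theta\|^2/2$ in the second. The policy is constant on the unit
ball. Hence Assumptions~\ref{a:weight}(a) and \ref{a:convex}--\ref{a:cont} hold,
with $\delta=K=1$, $\phi\equiv1$, $\mu=1/2$ and $H=I/2$.

Start from $(1,2)$. Each update of the first coordinate has a conditional
density, so this coordinate almost surely never vanishes. Action $1$ is then
never played, and the second coordinate of $\bar\theta_n$ equals $2$ for every
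$n$.
\end{example}

Our proof uses Assumption~\ref{a:weight}(b) only to exclude such stalling.
Without that assumption, the same proof applies in every case where asymptotic
normality holds at all.

\begin{proposition}\label{prop}
Under Assumptions~\ref{a:weight}\emph{(a)} and \ref{a:convex}--\ref{a:cont},
the following are equivalent:
\begin{enumerate}[(i)]
\item all conclusions of Theorem~\ref{thm:main} hold;
\item $\sqrt n\,(\bar\theta_n-\theta^*)$ is bounded in probability;
\item $\theta_n\to\theta^*$ almost surely.
\end{enumerate}
They hold if $\langle h(\theta),\theta-\theta^*\rangle$ is bounded away from
zero on each compact set not containing $\theta^*$, and in particular if $h$ is
continuous.
\end{proposition}

The proof is in Appendix~\ref{app:explore}. It is not needed for
Theorem~\ref{thm:main}.

\appendix
\numberwithin{equation}{section}

\section{Notations}\label{app:notation}

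Norms are Euclidean for vectors and spectral for matrices. We write
$\E[V;B]=\E[V\mathbf 1_B]$ for an event $B$, and $\E_t$ for expectation given
$\F_t=\sigma(Z_1,\dots,Z_t)$. Constants hidden in $\lesssim$ do not depend on
$t$ or $n$. We set
\[
e_t=\theta_t-\theta^*,\qquad h_t=h(\theta_{t-1}),\qquad
v(\theta)=\E\|G(\theta,Z)-G(\theta^*,Z)\|^2,
\]
and, for $r=1,2,\dots$, we define the increasing sets
\[
\Theta_r=\big\{\theta:\ \|\theta-\theta^*\|\le r,\ \
\langle h(\theta),\theta-\theta^*\rangle\ge\|\theta-\theta^*\|^2/r\big\}.
\]

\section{Proof of the asymptotic normality result}\label{app:main}

\begin{lemma}\label{lem}
Let $\kappa=\overline w^2\,\E\phi(X)$. Under
Assumptions~\ref{a:weight}--\ref{a:cont}:
\begin{enumerate}[(a)]
\item $\E G(\theta,Z)=h(\theta)$ and
$\E\|G(\theta,Z)\|^2\le\kappa(1+\|\theta-\theta^*\|^2)$;
\item $v(\theta)\to0$ as $\theta\to\theta^*$;
\item every bounded set is contained in some $\Theta_r$.
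\end{enumerate}
Only part (c) uses Assumption~\ref{a:weight}(b).
\end{lemma}

\begin{proof}
Conditioning on $(X,U)$ fixes the actions $A=A(\theta)$ and $A^*=A(\theta^*)$,
and leaves the law of the potential rewards given $X$ unchanged. Part (a) is
then unbiasedness together with Assumption~\ref{a:moment}.

(b) The actions $A$ and $A^*$ differ only if $U$ lies between
$\sum_{b\le a}\pi_b(\theta)$ and $\sum_{b\le a}\pi_b(\theta^*)$ for some $a$.
Thus $\PP(A\ne A^*\mid X)\le|\A|\,\Delta(X,\theta)$. Change the action, the
gradient and the weight in turn:
\begin{align*}
G(\theta,Z)-G(\theta^*,Z)
={}&\big[w_A(\theta)\nabla\ell_A(\theta)
        -w_{A^*}(\theta)\nabla\ell_{A^*}(\theta)\big]\\
&+w_{A^*}(\theta)\big[\nabla\ell_{A^*}(\theta)-\nabla\ell_{A^*}(\theta^*)\big]
+\big[w_{A^*}(\theta)-w_{A^*}(\theta^*)\big]\nabla\ell_{A^*}(\theta^*).
\end{align*}
For $\|\theta-\theta^*\|\le1$, the three terms have second moments at most
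\begin{gather*}
8\overline w^2|\A|\,\E[\Delta(X,\theta)\phi(X)],\qquad
\overline w^2\sum_a\E\|\nabla\ell_a(\theta)-\nabla\ell_a(\theta^*)\|^2,\\
\text{and}\quad\sum_a\E\big[|w_a(\theta)-w_a(\theta^*)|^2\phi(X)\big].
\end{gather*}
These tend to zero by Assumption~\ref{a:cont}. For the second we use dominated
convergence, as the conditional expectations given $X$ are at most $6\phi(X)$.

(c) Let $F(\theta)=\cL_{\theta^*}(\theta)-\cL_{\theta^*}(\theta^*)$. By
convexity, \eqref{eq:target} and Assumption~\ref{a:weight},
\[
\langle h(\theta),\theta-\theta^*\rangle
\ge\cL_\theta(\theta)-\cL_\theta(\theta^*)
\ge\underline\pi\,\underline w\sum_a\E D_a(\theta)
\ge\frac{\underline\pi\,\underline w}{\overline w}\,F(\theta).
\]
Since $H$ is positive definite, there are $\lambda,\rho>0$ with
$F(\theta)\ge\lambda\|\theta-\theta^*\|^2$ for $\|\theta-\theta^*\|\le\rho$.
Outside this ball, convexity gives
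$F(\theta)\ge\lambda\rho\|\theta-\theta^*\|$. Hence
$F(\theta)/\|\theta-\theta^*\|^2$ is bounded away from zero on bounded sets.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:main}}

\begin{proof}
\emph{Step 1: boundedness.}
Square $e_t=e_{t-1}-\eta_tg_t$ and apply Lemma~\ref{lem}(a):
\begin{align}\label{eq:step}
\E_{t-1}\|e_t\|^2\le\|e_{t-1}\|^2-2\eta_t\langle h_t,e_{t-1}\rangle
+\kappa\eta_t^2(1+\|e_{t-1}\|^2).
\end{align}
The inner product is nonnegative and $\sum_t\eta_t^2<\infty$, so
$(1+\|e_t\|^2)\prod_{s>t}(1+\kappa\eta_s^2)$ is a nonnegative supermartingale.
Therefore $\sup_t\E\|e_t\|^2<\infty$, and $\|e_t\|$ converges almost surely to
a finite limit. By Lemma~\ref{lem}(c),
\begin{align}\label{eq:stay}
\text{almost surely, the whole path $(\theta_t)_{t\ge0}$ lies in some
$\Theta_r$.}
\end{align}

\emph{Step 2: rate and consistency.}
Fix $r$, and let
\[
B_t=\{\theta_0,\dots,\theta_{t-1}\in\Theta_r\}\in\F_{t-1},\qquad
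B=\bigcap_{t\ge1}B_t,\qquad m_t=\E[\|e_t\|^2;B_t].
\]
By \eqref{eq:stay}, $\PP(B)\to1$ as $r\to\infty$. Integrating \eqref{eq:step}
over $B_t\subset B_{t-1}$ gives, for large $t$ and with $C=\kappa(1+r^2)$,
\[
m_t\le(1-2\eta_t/r)\,m_{t-1}+C\eta_t^2.
\]
Since $\alpha<1$, we have $\eta_{t-1}/\eta_t=1+O(1/t)=1+o(\eta_t)$. So, for
large $t$,
\[
\frac{m_t}{\eta_t}
\le\Big(1-\frac{\eta_t}{r}\Big)\frac{m_{t-1}}{\eta_{t-1}}+\frac{\eta_t}{r}\,Cr
\le\max\Big\{\frac{m_{t-1}}{\eta_{t-1}},\,Cr\Big\}.
\]
Thus $m_t/\eta_t$ is bounded, and
\begin{align}\label{eq:rate}
\E[\|e_t\|^2;B]\lesssim t^{-\alpha}.
\end{align}
By Fatou's lemma, the limit of $\|e_t\|$ is zero almost surely on $B$. Letting
$r\to\infty$, we get $\theta_t\to\theta^*$ almost surely, and hence also
$\bar\theta_n\to\theta^*$.

\emph{Step 3: the expansion.}
Since $\sum_{t=1}^ne_{t-1}=n(\bar\theta_n-\theta^*)$, we have the identity
\begin{align}\label{eq:identity}
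nH(\bar\theta_n-\theta^*)+\sum_{t=1}^ng_t^*
=\underbrace{\sum_{t=1}^ng_t}_{R_1}
+\underbrace{\sum_{t=1}^n(He_{t-1}-h_t)}_{R_2}
+\underbrace{\sum_{t=1}^n(g_t^*-g_t+h_t)}_{R_3}.
\end{align}
We claim that each $R_i$ is $o_p(\sqrt n)$. As $\PP(B)\to1$, it suffices to
show this for $R_i\mathbf 1_B$ with $r$ fixed.

For $R_1$, substitute $g_t=(e_{t-1}-e_t)/\eta_t$ and sum by parts:
\[
R_1=\frac{e_0}{\eta_1}-\frac{e_n}{\eta_n}
+\sum_{t=1}^{n-1}\Big(\frac1{\eta_{t+1}}-\frac1{\eta_t}\Big)e_t.
\]
By \eqref{eq:rate}, $\E[\|e_t\|;B]\lesssim t^{-\alpha/2}$. Therefore
\[
\E[\|R_1\|;B]\lesssim 1+n^{\alpha/2}+\sum_{t=1}^{n-1}t^{\alpha/2-1}
\lesssim n^{\alpha/2}=o(\sqrt n).
\]

For $R_2$, note that the map
$\theta\mapsto\nabla\cL_{\theta_{t-1}}(\theta)-H(\theta-\theta^*)$ vanishes at
$\theta^*$. Almost surely, for all large $t$ we have $\|e_{t-1}\|\le\delta$,
and Assumption~\ref{a:hessian} bounds the derivative of this map by
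$2K\|e_{t-1}\|$ on the segment from $\theta^*$ to $\theta_{t-1}$. For these
$t$, the mean value inequality gives $\|h_t-He_{t-1}\|\le2K\|e_{t-1}\|^2$. So
\[
\|R_2\|\le K'+2K\sum_{t=0}^{n-1}\|e_t\|^2,
\]
where $K$ and $K'$ are almost surely finite and do not depend on $n$. By
\eqref{eq:rate}, the expectation of the last sum over $B$ is $O(n^{1-\alpha})$.
This is $o(\sqrt n)$ because $\alpha>1/2$.

For $R_3$, the summand $d_t=g_t^*-g_t+h_t$ is $g_t^*-g_t$ minus its conditional
mean. Hence $\E_{t-1}d_t=0$ and $\E_{t-1}\|d_t\|^2\le v(\theta_{t-1})$. On $B$
we have $R_3=\sum_{t\le n}\mathbf 1_{B_t}d_t$, and the terms of this sum are
orthogonal in $L^2(\PP)$. Thus
\[
\E[\|R_3\|^2;B]\le\E\Big\|\sum_{t=1}^n\mathbf 1_{B_t}d_t\Big\|^2
\le\sum_{t=1}^n\E[v(\theta_{t-1});B_t]=o(n).
\]
The last step is bounded convergence: $v$ is bounded on $\Theta_r$ by
Lemma~\ref{lem}(a), and $v(\theta_{t-1})\to0$ almost surely by
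Lemma~\ref{lem}(b) and Step~2.

This proves the claim. Multiplying \eqref{eq:identity} by $H^{-1}/\sqrt n$
gives the expansion in \eqref{eq:main}. The $g_t^*$ are i.i.d.\ with mean zero
and covariance $S$, so $n^{-1/2}\sum_{t\le n}g_t^*$ converges in distribution
to $\N(0,S)$, and the theorem follows.
\end{proof}

\begin{remark}
Steps 1--3 do not need $g_t$ to be a fixed function of $(\theta_{t-1},Z_t)$.
Take $\Theta_r$ to be the ball of radius $r$ about $\theta^*$, and adjust the
contraction constant in Step~2. The steps then apply to any adapted $g_t$,
with $h_t=\E_{t-1}g_t$, such that
\[
\E_{t-1}\|g_t\|^2\le\kappa(1+\|e_{t-1}\|^2),\qquad
\langle h_t,e_{t-1}\rangle\ge c\min\{\|e_{t-1}\|,\|e_{t-1}\|^2\}
\]
for some $c>0$, and such that $h_t-He_{t-1}=O(\|e_{t-1}\|^2)$ and
$\E_{t-1}\|g_t-g_t^*\|^2\to0$ almost surely on $\{e_t\to0\}$. Policies and
weights that also depend on $t$ are therefore covered whenever these four
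properties hold.
\end{remark}

\section{Proof of the result without an exploration bound}\label{app:explore}

\subsubsection*{Proof of Proposition~\ref{prop}}

\begin{proof}
Appendix~\ref{app:main} used Assumption~\ref{a:weight}(b) only to obtain
\eqref{eq:stay}. So \eqref{eq:stay} implies (i), and the other conclusions of
Step~1 hold in any case. Clearly (i) implies (ii).

Assume (ii), so that $T_n=\sum_{t<n}e_t$ is $O_p(\sqrt n)$. Choose integers
$k=k_n$ with $k/\sqrt n\to\infty$ and $k/n^\alpha\to0$, and write
\[
e_n=\frac{T_{n+k}-T_n}{k}+\frac1k\sum_{j=0}^{k-1}(e_n-e_{n+j}).
\]
The first term is $O_p(\sqrt n/k)=o_p(1)$. By Step~1 and Lemma~\ref{lem}(a),
$\sup_t\E\|g_t\|<\infty$, so the second term has expected norm
$O(k\eta_n)=o(1)$. Hence $e_n\to0$ in probability. Since $\|e_n\|$ converges
almost surely, (iii) follows.

Assume (iii). Almost surely, all but finitely many iterates lie in the ball of
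radius $\delta$ about $\theta^*$. By Assumption~\ref{a:convex}, this ball lies
in some $\Theta_r$, and so does each of the remaining iterates. This gives
\eqref{eq:stay}, and hence (i).

Finally, suppose that $\langle h(\theta),\theta-\theta^*\rangle$ is bounded
away from zero on each annulus $\delta\le\|\theta-\theta^*\|\le\rho$. Together
with Assumption~\ref{a:convex}, this gives the conclusion of
Lemma~\ref{lem}(c), and therefore \eqref{eq:stay}.
\end{proof}

\end{document}
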